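\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\HR}{H\"usler--Reiss}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Dcal}{\mathcal{D}}
\newcommand{\Scal}{\mathcal{S}}
\newcommand{\GammaO}{\mathring{\Gamma}}
\newcommand{\DO}{\mathring{\mathcal{D}}}
\newcommand{\Ebar}{\overline{E}}
\newcommand{\comp}{\mathfrak{C}}
\newcommand{\ip}[2]{\langle #1\rangle_{#2}}
\DeclareMathOperator{\tr}{tr}

\title{\bf \HR{} Matrix Completions\\ Through a Sum of Squares Identity}
\author{Claude}
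\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A \HR{} graphical model for multivariate extremes is parameterized by a variogram matrix whose precision matrix vanishes on the non-edges of a connected graph. Hentschel, Engelke and Segers showed that any feasible choice of variogram entries on the edges extends to exactly one such model, and that this completion turns consistent estimators on the edges into a consistent estimator of the whole matrix. We give a short, self-contained proof of these results for all connected graphs. Existence follows from the classical maximum determinant argument. Uniqueness, continuity and consistency all follow from one identity between two sums of squares. The identity also shows that, in dimension $d$, completion amplifies relative errors by at most $\sqrt{d-1}$, whatever the graph. In particular, the completed estimator inherits the rate of convergence of its input.
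\end{abstract}

\section{Introduction}

Graphical models describe the dependence between many variables by a small number of local interactions \citep{lauritzen1996}. In the Gaussian case, the covariances on the edges and the variances determine the whole covariance matrix, so that fitting a model amounts to completing a matrix \citep{dempster1972}.

For multivariate extremes, graphical models were introduced by \citet{engelke2020}, and the role of the Gaussian family is played by the distributions of \citet{huesler1989}. Their parameter is a variogram matrix $\Gamma$, with an associated precision matrix $\Theta$. Given a connected graph $G=(V,E)$, the completion problem prescribes $\Gamma$ on the edges and asks for $\Theta$ to vanish on the non-edges. On the cycle with four nodes, an instance is
\[
\Gamma=\begin{pmatrix}0&1&?&1\\1&0&1&?\\?&1&0&1\\1&?&1&0\end{pmatrix},
\qquad
\Theta=\begin{pmatrix}?&?&0&?\\?&?&?&0\\0&?&?&?\\?&0&?&?\end{pmatrix},
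\]
with solution $\Gamma_{13}=\Gamma_{24}=4/3$.

The main result of \citet{hentschel2022} is that a solution exists and is unique as soon as the prescribed entries belong to some variogram matrix, that it depends continuously on these entries, and that it therefore preserves consistency (their Proposition~4.6, Lemma~5.2 and Theorem~5.3). They first treat graphs with two cliques, and then decomposable graphs by an extremal Hammersley--Clifford theorem. General graphs are reached as the limit of a cyclic algorithm adapted from \citet{speed1986}, whose analysis uses Kullback--Leibler divergences of degenerate Gaussian laws. Continuity is deduced from Brouwer's theorem on invariance of domain.

A shorter route is to regard the problem as one about positive definite matrices under linear constraints. There, existence follows by maximizing a determinant, and uniqueness from the strict concavity of its logarithm \citep{dempster1972,grone1984}. For variograms, this objective appears in \citet{roettger2023}. Continuity requires a third argument, such as Berge's maximum theorem, the duality theory of exponential families \citep{barndorff1978,roettger2023b,zwiernik2023}, or the implicit function theorem. \citet{dolinsky2026} use the last of these to derive perturbation bounds under general linear constraints.

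We keep the existence argument of Dempster and of Grone et al., and replace the other two by a single calculation. In a suitable basis, the zeros of two precision matrices give two equations between positive numbers,
\[
\sum_k t_k^2=\sum_k r_k^2,\qquad \sum_k r_k^2/t_k^2=\sum_k 1,
\]
where $r_k-1$ measures the error before completion and $t_k-1$ the error afterwards. Adding them gives
\[
\sum_k (t_k-r_k/t_k)^2=\sum_k(r_k-1)^2 .
\]
Thus no error before completion means no error afterwards, which is uniqueness, and small errors remain small, which is continuity. When all $r_k$ equal one, this is the familiar argument based on $\tr\{(A-B)(B^{-1}-A^{-1})\}\geq0$ for positive definite $A,B$ \citep[see, e.g.,][]{belmega2010}. Our contribution is the general case and the resulting bound in Lemma~\ref{lem:compare}, for which we know no earlier source. The proof needs no divergence, concavity, duality or inverse mapping theorem.

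Section~\ref{sec:models} fixes the notation, Section~\ref{sec:completion} treats the completion problem, and Section~\ref{sec:inference} contains the consistency theorem. The entire proof of the main result is in Section~\ref{sec:proofs} of the supplementary material. The longer route of \citet{hentschel2022} also provides algorithms and a likelihood interpretation. These are not needed here, but we recover them in Section~\ref{sec:further}.

\section{\HR{} graphical models}\label{sec:models}

\subsection{Variogram matrices}

Let $d\geq2$ and $V=\{1,\dots,d\}$, let $e_1,\dots,e_d$ be the unit vectors of $\R^d$, and let $H=\{v\in\R^d:\one^\top v=0\}$. Write $\Scal_d$ for the space of symmetric $d\times d$ matrices with zero diagonal. Each $M\in\Scal_d$ defines a symmetric bilinear form on $H$,
\begin{equation}\label{eq:form}
\ip{v,w}{M}=-\tfrac12v^\top Mw,\qquad\text{with}\qquad \ip{e_i-e_j,e_i-e_j}{M}=M_{ij}.
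\end{equation}
The set $\Dcal_d$ of variogram matrices, or conditionally negative definite matrices, consists of those $\Gamma\in\Scal_d$ for which this form is an inner product. We denote the corresponding norm by $|v|_\Gamma$. Thus $\Gamma_{ij}=|e_i-e_j|_\Gamma^2$ is a squared Euclidean distance, as in \citet{schoenberg1935}. The relative error of $M\in\Dcal_d$ with respect to $\Gamma\in\Dcal_d$ is
\[
\rho(M,\Gamma)=\max\bigl\{\,\bigl||v|_M-1\bigr| : v\in H,\ |v|_\Gamma=1\bigr\}.
\]
Taking $v$ proportional to $e_i-e_j$ shows that
\begin{equation}\label{eq:entries}
\Bigl|\sqrt{M_{ij}/\Gamma_{ij}}-1\Bigr|\leq\rho(M,\Gamma),\qquad i\neq j.
\end{equation}

\subsection{\HR{} precision matrix}

Let $\Pi=I_d-d^{-1}\one\one^\top$, and let $(\cdot)^+$ be the Moore--Penrose inverse. Following \citet{hentschel2022}, the precision matrix of $\Gamma\in\Dcal_d$ is
\[
\Theta=\theta(\Gamma)=\bigl(\Pi(-\tfrac12\Gamma)\Pi\bigr)^+ .
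\]
We use it only through the following standard description of an inverse.

\begin{lemma}\label{lem:basis}
Let $\Gamma\in\Dcal_d$ and let $v_1,\dots,v_{d-1}$ be a basis of $H$ that is orthonormal for $\ip{\cdot,\cdot}{\Gamma}$. Then $\Theta=\sum_kv_kv_k^\top$, and hence
\begin{equation}\label{eq:trace}
\sum_k\ip{v_k,v_k}{F}=-\frac12\sum_{i,j}\Theta_{ij}F_{ij},\qquad F\in\Scal_d .
\end{equation}
\end{lemma}

\begin{remark}\label{rem:root}
The lemma also recovers the original definition of $\Theta$ through a root $k\in V$. The basis $(e_i-e_k)_{i\neq k}$ of $H$ has Gram matrix $\Sigma^{(k)}=\frac12(\Gamma_{ik}+\Gamma_{jk}-\Gamma_{ij})_{i,j\neq k}$, and the coordinates of $v\in H$ in this basis are its entries other than the $k$th. If $U$ is the matrix $(v_1,\dots,v_{d-1})$ without its $k$th row, then $U^\top\Sigma^{(k)}U=I$. So $(\Sigma^{(k)})^{-1}=UU^\top$ is $\Theta$ without its $k$th row and column.
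\end{remark}

Throughout, $G=(V,E)$ is a connected, undirected graph and $\Ebar=E\cup\{(i,i):i\in V\}$. We call $\Gamma\in\Dcal_d$ \emph{$G$-structured} if $\Theta_{ij}=0$ for all $(i,j)\notin\Ebar$. For distinct $i,j,k$, components $i$ and $j$ of a \HR{} Pareto vector are extremal conditionally independent given the others if and only if entry $(i,j)$ of $(\Sigma^{(k)})^{-1}$ is zero \citep[Proposition~3]{engelke2020}. The \HR{} graphical models on $G$ are therefore those with a $G$-structured variogram matrix. Beyond this translation, the distribution plays no role below.

\section{Matrix completion problems}\label{sec:completion}

A \emph{partial matrix} on $G$ is a symmetric array $\GammaO=(\GammaO_{ij})_{(i,j)\in\Ebar}$ with zero diagonal. We write $M|_G$ for the restriction of $M\in\Scal_d$ to $\Ebar$, and put $\DO_G=\{M|_G:M\in\Dcal_d\}$.

\begin{definition}
A \emph{graphical completion} of a partial matrix $\GammaO$ on $G$ is a $G$-structured matrix $\Gamma\in\Dcal_d$ with $\Gamma|_G=\GammaO$.
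\end{definition}

\subsection{General graphs}

The following inequality is the key step. It bounds the error of a graphical completion by the error of any variogram matrix with the same entries on the edges. The errors need not be small.

\begin{lemma}\label{lem:compare}
Let $\Gamma,\Gamma'\in\Dcal_d$ be $G$-structured, and let $M\in\Dcal_d$ satisfy $M|_G=\Gamma'|_G$. Then
\[
\rho(\Gamma',\Gamma)\leq\sqrt{d-1}\;\rho(M,\Gamma).
\]
\end{lemma}

The order $\sqrt d$ of the factor cannot be improved; see Section~\ref{sec:sharp}. The choice $M=\Gamma$ gives the uniqueness in the next result.

\begin{proposition}[\citealp{hentschel2022}, Proposition~4.6]\label{prop:complete}
Every $\GammaO\in\DO_G$ has exactly one graphical completion.
\end{proposition}

This defines the completion map $\comp_G:\DO_G\to\Dcal_d$. Geometrically, the proof constructs $\comp_G(\GammaO)$ as the simplex of largest volume whose squared edge lengths along $G$ are given by $\GammaO$.

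\subsection{Decomposable graphs and computation}

Let $G$ be decomposable. Its cliques can then be ordered as $C_1,\dots,C_N$ so that each separator $D_n=C_n\cap(C_1\cup\dots\cup C_{n-1})$, $n\geq2$, is contained in an earlier clique \citep[Proposition~2.17]{lauritzen1996}. The separators are non-empty since $G$ is connected. In this case, feasibility can be checked clique by clique (\citealp{bakonyi1995}; \citealp[Proposition~4.4]{hentschel2022}), and the solution has a closed form \citep[see also][Theorem~4.7]{amendola2026}.

\begin{proposition}\label{prop:decomposable}
Let $G$ be decomposable and let $\GammaO$ be a partial matrix on $G$ whose blocks on the cliques are variogram matrices. Then $\GammaO\in\DO_G$ and
\[
\theta\bigl(\comp_G(\GammaO)\bigr)=\sum_{n=1}^N\Theta^{C_n}-\sum_{n=2}^N\Theta^{D_n},
\]
where $\Theta^A$ is the precision matrix of the block $\GammaO_{A\times A}$, padded with zeros, and $\Theta^A=0$ if $|A|=1$.
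\end{proposition}

For a general graph, the completion can be computed by applying the next result with decomposable graphs $G_i$ \citep[Corollary~4.9]{hentschel2022}.

\begin{corollary}\label{cor:algorithm}
Let $G_i=(V,E_i)$, $i=1,\dots,m$, be graphs with $\bigcap_iE_i=E$, and put $P_i(M)=\comp_{G_i}(M|_{G_i})$. Starting from $\Gamma_0\in\Dcal_d$, obtain $\Gamma_1,\Gamma_2,\dots$ by applying $P_1,\dots,P_m$ cyclically. Then $\Gamma_n\to\comp_G(\Gamma_0|_G)$.
\end{corollary}

\section{Statistical inference}\label{sec:inference}

\subsection{Likelihood interpretation}

When $\overline\Gamma$ is the empirical variogram, the function below is the surrogate log-likelihood of the \HR{} model \citep{roettger2023}. Here $|\cdot|_+$ denotes the product of the non-zero eigenvalues.

\begin{proposition}[\citealp{hentschel2022}, Proposition~5.1]\label{prop:likelihood}
Let $\overline\Gamma\in\Dcal_d$. Among the symmetric positive semi-definite matrices $\Theta'$ with kernel $\R\one$ that vanish outside $\Ebar$, the function $\log|\Theta'|_++\frac12\tr(\overline\Gamma\Theta')$ has the unique maximizer $\theta(\comp_G(\overline\Gamma|_G))$.
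\end{proposition}

\subsection{Consistency}

To control an estimator, we apply Lemma~\ref{lem:compare} with $M$ equal to the true variogram matrix, overwritten on the edges by the estimates. Let $\deg(G)$ be the maximal degree of $G$.

\begin{lemma}\label{lem:continuous}
Let $\Gamma$ be $G$-structured and put $\kappa=\frac12\deg(G)\,\lambda_{\max}(\theta(\Gamma))$. If a partial matrix $\GammaO$ on $G$ satisfies $\varepsilon:=\max_{(i,j)\in E}|\GammaO_{ij}-\Gamma_{ij}|<1/\kappa$, then $\GammaO\in\DO_G$ and
\[
\rho\bigl(\comp_G(\GammaO),\Gamma\bigr)\leq\sqrt{d-1}\;\kappa\,\varepsilon .
\]
In particular, $\DO_G$ is open in the space of partial matrices on $G$, and $\comp_G$ is continuous.
\end{lemma}

We obtain Theorem~5.3 of \citet{hentschel2022}, with a rate of convergence in addition.

\begin{theorem}\label{thm:consistent}
Let $\Gamma$ be the variogram matrix of a \HR{} graphical model on $G$. Let $\GammaO_n$ be random partial matrices on $G$ such that
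\[
\varepsilon_n:=\max_{(i,j)\in E}\bigl|(\GammaO_n)_{ij}-\Gamma_{ij}\bigr|\to0\quad\text{in probability}.
\]
Put $\widehat\Gamma^G=\comp_G(\GammaO_n)$ and $\widehat\Theta^G=\theta(\widehat\Gamma^G)$ if $\GammaO_n\in\DO_G$, and let both matrices be zero otherwise. Then $\mathbb P(\GammaO_n\in\DO_G)\to1$, we have $\widehat\Theta^G_{ij}=0$ for all $(i,j)\notin\Ebar$, and
\[
\max_{i,j\in V}\bigl|\widehat\Gamma^G_{ij}-\Gamma_{ij}\bigr|\to0\quad\text{in probability}.
\]
If $\varepsilon_n=O_{\mathbb P}(a_n)$ for a positive sequence $a_n\to0$, then this maximum is $O_{\mathbb P}(a_n)$ as well.
\end{theorem}

The same bound applies to an estimated graph, and yields Corollary~5.4 of \citet{hentschel2022}.

\begin{corollary}\label{cor:graph}
Let $\Gamma$ be as in Theorem~\ref{thm:consistent}, let $\widehat\Gamma\in\Scal_d$ be a consistent estimator of $\Gamma$, and let $\widehat G=(V,\widehat E)$ satisfy $\mathbb P(\widehat E\supseteq E)\to1$. Then $\comp_{\widehat G}(\widehat\Gamma|_{\widehat G})$ exists with probability tending to one and is consistent for $\Gamma$. If $\mathbb P(\widehat G=G)\to1$, it is also $G$-structured with probability tending to one.
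\end{corollary}

\newpage
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Proofs of the main results}\label{sec:proofs}

\subsection{Precision matrix}

\begin{proof}[Proof of Lemma~\ref{lem:basis}]
Put $T=\sum_kv_kv_k^\top$ and $S=\Pi(-\frac12\Gamma)\Pi$. Both matrices are symmetric and annihilate $\one$, and $TSw=\sum_kv_k\ip{v_k,w}{\Gamma}=w$ for $w\in H$. Hence $T=S^+=\Theta$. Both sides of \eqref{eq:trace} are then equal to $-\frac12\tr(TF)$.
\end{proof}

\subsection{Matrix completion}

\begin{proof}[Proof of Lemma~\ref{lem:compare}]
By the spectral theorem, $H$ has a basis $v_1,\dots,v_{d-1}$ that is orthonormal for $\Gamma$ and orthogonal for $\Gamma'$. Put
\[
t_k=|v_k|_{\Gamma'},\qquad r_k=|v_k|_M,
\]
so that the vectors $v_k/t_k$ are orthonormal for $\Gamma'$. The matrix $F=M-\Gamma'$ vanishes on $\Ebar$, while $\theta(\Gamma)$ and $\theta(\Gamma')$ vanish outside $\Ebar$. The right-hand side of \eqref{eq:trace} is therefore zero for both bases, that is,
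\[
\sum_kt_k^2=\sum_kr_k^2,\qquad\sum_kr_k^2/t_k^2=\sum_k1 .
\]
Add these equations and subtract $2\sum_kr_k$ from both sides to get
\[
\sum_k(t_k-r_k/t_k)^2=\sum_k(r_k-1)^2=:\delta^2,\qquad 0\leq\delta\leq\sqrt{d-1}\,\rho(M,\Gamma).
\]
Each term of either sum is at most $\delta^2$, so
\[
|t_k^2-1|\leq t_k\,|t_k-r_k/t_k|+|r_k-1|\leq\delta\,(t_k+1).
\]
Thus $|t_k-1|\leq\delta$ for all $k$. If $|v|_\Gamma=1$, then $|v|_{\Gamma'}^2$ is a weighted average of the $t_k^2$, and hence $\rho(\Gamma',\Gamma)\leq\delta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:complete}]
If $\Gamma$ and $\Gamma'$ are graphical completions of $\GammaO$, then Lemma~\ref{lem:compare} with $M=\Gamma$ and \eqref{eq:entries} give $\Gamma'=\Gamma$.

For existence we follow \citet{grone1984}. Let $K$ be the closed set of all $M\in\Scal_d$ with $M|_G=\GammaO$ for which $\ip{\cdot,\cdot}{M}$ is positive semi-definite on $H$. By \eqref{eq:form} and the triangle inequality, $\sqrt{M_{ij}}$ is at most the sum of the square roots of the entries of $\GammaO$ along a path from $i$ to $j$. As $G$ is connected, $K$ is compact.

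Let $g(M)$ be the determinant of the Gram matrix of $\ip{\cdot,\cdot}{M}$ in a fixed basis of $H$, and let $\Gamma$ maximize $g$ on $K$. Since $K$ meets $\Dcal_d$, we have $g(\Gamma)>0$, and so $\Gamma\in\Dcal_d$. A change of basis multiplies $g$ by a positive constant, so we may take the basis to be orthonormal for $\Gamma$.

For $(i,j)\notin\Ebar$, let $F=e_ie_j^\top+e_je_i^\top$ and let $B$ be the Gram matrix of $\ip{\cdot,\cdot}{F}$. Then $\Gamma+sF$ has Gram matrix $I+sB$ and lies in $K$ for small $|s|$. Maximality and \eqref{eq:trace} give
\[
0=\frac{\mathrm d}{\mathrm ds}\det(I+sB)\Big|_{s=0}=\tr B=-\theta(\Gamma)_{ij}.\qedhere
\]
\end{proof}

\subsection{Consistency}

\begin{proof}[Proof of Lemma~\ref{lem:continuous}]
Let $M$ equal $\GammaO$ on $\Ebar$ and $\Gamma$ elsewhere. The absolute row sums of the symmetric matrix $M-\Gamma$, and hence its spectral norm, are at most $\deg(G)\varepsilon$. Any $v\in H$ with $|v|_\Gamma=1$ is part of an orthonormal basis, so Lemma~\ref{lem:basis} gives $v^\top v=\lambda_{\max}(vv^\top)\leq\lambda_{\max}(\theta(\Gamma))$. Therefore
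\[
\bigl|\ip{v,v}{M}-1\bigr|=\tfrac12\bigl|v^\top(M-\Gamma)v\bigr|\leq\kappa\varepsilon<1 .
\]
It follows that $M\in\Dcal_d$, so $\GammaO\in\DO_G$. Since $|\sqrt x-1|\leq|x-1|$, we also have $\rho(M,\Gamma)\leq\kappa\varepsilon$. Now apply Lemma~\ref{lem:compare} with $\Gamma'=\comp_G(\GammaO)$. Openness and continuity follow from this and \eqref{eq:entries}, because every point of $\DO_G$ is the restriction of a $G$-structured matrix by Proposition~\ref{prop:complete}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:consistent}]
The zeros of $\widehat\Theta^G$ hold by definition. The event $\{\kappa\varepsilon_n<1\}$ has probability tending to one. On this event, Lemma~\ref{lem:continuous} and \eqref{eq:entries} show that $\GammaO_n\in\DO_G$ and, for all $i,j$,
\[
\bigl|\widehat\Gamma^G_{ij}-\Gamma_{ij}\bigr|\leq\Gamma_{ij}\,\eta_n(2+\eta_n),\qquad\eta_n=\sqrt{d-1}\,\kappa\,\varepsilon_n .\qedhere
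\]
\end{proof}

\section{Proofs of the further results}\label{sec:further}

Nothing in this section is used in Section~\ref{sec:proofs}.

\subsection{Decomposable graphs and computation}

\begin{proof}[Proof of Proposition~\ref{prop:decomposable}]
We glue the cliques orthogonally, in the spirit of \citet{bakonyi1995}. Let $H_A$ consist of the vectors in $H$ supported on $A\subseteq V$. The blocks of $\GammaO$ define an inner product on each $H_{C_n}$. For $n\geq2$, let $W_n$ be the orthogonal complement of $H_{D_n}$ in $H_{C_n}$.

Suppose that the inner products of the first $n-1$ cliques have a common extension to $H_A$, where $A=C_1\cup\dots\cup C_{n-1}$. On $H_A\cap H_{C_n}=H_{D_n}$ this extension agrees with the inner product of $C_n$, because $D_n$ lies in an earlier clique. As $D_n\neq\emptyset$, we have $H_{A\cup C_n}=H_A+H_{C_n}=H_A\oplus W_n$. Declaring the last sum orthogonal gives a common extension for the first $n$ cliques.

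We end with an inner product on $H=H_{C_1}\oplus W_2\oplus\dots\oplus W_N$. Let $\Gamma_{ij}$ be the squared length of $e_i-e_j$. By \eqref{eq:form} and polarization, the inner product is $\ip{\cdot,\cdot}{\Gamma}$, so $\Gamma\in\Dcal_d$ and $\Gamma|_G=\GammaO$. In the sum of Lemma~\ref{lem:basis}, orthonormal bases of $H_{C_1}$ and $W_n$ contribute $\Theta^{C_1}$ and $\Theta^{C_n}-\Theta^{D_n}$, respectively. Hence $\theta(\Gamma)$ is the stated matrix. It vanishes outside $\Ebar$, so $\Gamma=\comp_G(\GammaO)$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:algorithm}]
We use the standard argument for ascent methods \citep{zangwill1969}. Let $K$ and $g$ be as in the proof of Proposition~\ref{prop:complete}, for $\GammaO=\Gamma_0|_G$. That proof shows that every maximizer of $g$ is the graphical completion. Applied to $G_i$, it gives $g(P_iM)\geq g(M)$ for $M\in\Dcal_d$, with equality only if $P_iM=M$. The maps $P_i$ preserve the entries on $E$ and are continuous by Lemma~\ref{lem:continuous}.

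Thus $\Gamma_n$ stays in the compact set $K$, and $g(\Gamma_n)$ increases to some $c>0$. A limit point $\Gamma_*$ of $(\Gamma_{sm})_{s\geq0}$ has $g(\Gamma_*)=c$, and so lies in $\Dcal_d$. By continuity $g(P_1\Gamma_*)=c$, whence $P_1\Gamma_*=\Gamma_*$. In the same way, $\Gamma_*$ is fixed by $P_2,\dots,P_m$ in turn. It is therefore $G$-structured and equals $\comp_G(\GammaO)$. Hence $\Gamma_{sm}\to\comp_G(\GammaO)$, and the whole sequence converges by the continuity of the $P_i$.
\end{proof}

\subsection{Likelihood and estimated graphs}

\begin{proof}[Proof of Proposition~\ref{prop:likelihood}]
Let $\Gamma=\comp_G(\overline\Gamma|_G)$ and let the columns of $U$ be a basis of $H$ that is orthonormal for $\Gamma$, so that $\Theta=UU^\top$. An admissible $\Theta'$ equals $UXU^\top$ with $X$ positive definite, with eigenvalues $x_k$, say. Since $\Theta'$ vanishes outside $\Ebar$, we have $\frac12\tr(\overline\Gamma\Theta')=\frac12\tr(\Gamma\Theta')=-\tr X$. Moreover, $|\Theta'|_+=\det(XU^\top U)=|\Theta|_+\det X$. The objective is thus $\log|\Theta|_++\sum_k(\log x_k-x_k)$, which is maximal exactly when $X=I$.
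\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:graph}]
If $\widehat E\supseteq E$, then $\widehat G$ is connected and $\Gamma$ is $\widehat G$-structured. The proof of Theorem~\ref{thm:consistent} applies on this event, with $\deg(\widehat G)$ bounded by $d-1$. If $\widehat G=G$, the completion is $G$-structured by definition.
\end{proof}

\subsection{Order of the factor in Lemma~\ref{lem:compare}}\label{sec:sharp}

We adapt the usual Hadamard matrix example for Schur multipliers. Let $p=d-1=4^q$ with $q\geq1$, and let $A$ be the $q$th Kronecker power of $2I_4-\one\one^\top$. This is a symmetric $p\times p$ matrix with entries $\pm1$, unit diagonal and $A^2=pI$. Put $A_\pm=\frac12(\one\one^\top\pm A)$. Let $G$ join node $d$ to all other nodes, and join distinct $i,j<d$ when $A_{ij}=1$. For small $s>0$, define $\Gamma$, $\Gamma'$ and $M$ by letting their matrices $\Sigma^{(d)}$ be
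\[
I,\qquad(I-sA_+)^{-1},\qquad(I-sA_+)^{-1}-sA_-=I+sA+O(s^2),
\]
respectively. By Remark~\ref{rem:root}, $\Gamma$ and $\Gamma'$ are $G$-structured. Since $A_-$ vanishes on the diagonal and on the edges, $M|_G=\Gamma'|_G$. Writing $\|\cdot\|$ for the spectral norm, we obtain
\[
\lim_{s\downarrow0}\frac{\rho(\Gamma',\Gamma)}{\rho(M,\Gamma)}=\frac{\|A_+\|}{\|A\|}\geq\frac{p-\sqrt p}{2\sqrt p}=\frac{\sqrt{d-1}-1}{2}.
\]

\end{document}
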